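\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newcommand{\nonnegreal}{{\mathbb R}_+}
\newcommand{\posreal}{{\mathbb R}_{++}}
\newcommand{\CEA}{\operatorname{CEA}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{prop*}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\begin{frontmatter}

\title{Strategy-Free Separable Directional Rules for Claims Problems:
  Short Proofs of Two Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Two characterizations due to Yamamoto are given short, self-contained proofs,
  valid for any finite set of at least two claimants.
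  Both concern separable directional rules
  that are strategy-free for a given positive weight.
  The first says that the homogeneous ones form a one-parameter family.
  The second says that, of these,
  only the weighted constrained equal awards rule is claims monotonic.
  The proofs rest on one inequality equivalent to strategy-freedom for this class.
  The second characterization no longer passes through the first,
  needs no functional equation,
  and holds without the assumption of homogeneity.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In a claims problem, a resource must be divided among agents
who together ask for more than is available.
The formal study of rules for such problems goes back to \citet{ONeill1982},
and \citet{Thomson2019} is the standard reference.

The rule that concerns us is the weighted constrained equal awards rule $\CEA^w$,
which divides the resource in proportion to a fixed positive weight $w$
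while giving nobody more than her claim.
It is credited to \citet{Lee1994},
and it is among the asymmetric rules studied by \citet{Moulin2000}.

\citet{Liu2012} and \citet{Cho2014} examined when competing retailers
inflate their orders to a supplier who rations them.
From their work, \citet{Yamamoto2024} extracted an axiom on rules, strategy-freedom$^w$,
and studied it within the separable directional rules of \citet{Harless2017}.
His Theorem~4.11 states that the rules of this class
that are strategy-free$^w$ and homogeneous
form a family $(\CEA^w_\kappa)_{\kappa \ge 0}$.
His Corollary~4.12 states that claims monotonicity then leaves only $\CEA^w$.

The only earlier proof known to us is his, which has four stages.
It reduces the claimants' weight functions to a single function,
argues that this function is monotone,
solves a functional equation coming from homogeneity,
and finally tests the resulting rules for claims monotonicity.

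We start instead from one inequality, (\ref{eq:key}) below,
which is equivalent to strategy-freedom$^w$ for separable directional rules.
The characterization of $\CEA^w$ then needs none of the four stages:
claims monotonicity pushes against the inequality
and makes all the normalized weight functions equal to one constant.
Homogeneity is never used and can be dropped from the statement.
For the family $\CEA^w_\kappa$, we apply homogeneity first,
which produces a single function at once.
One use of the inequality then replaces the first two stages.
This order also avoids a gap in the original argument.

The normalization of claims by $w$, the kind of problem on which we test the axiom,
and the passage from homogeneity to Cauchy's equation
are taken from \citet{Yamamoto2024}.
The solution of that equation for monotone functions is classical \citep{Aczel1966};
we include it.
We read weights off from problems with a small resource.
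\citet[Proposition~2.3 and Appendix~C]{Schlegel2026} use the same device
to derive power weights from homogeneity,
for continuous weights that depend on a characteristic other than the claim.
We claim no novelty for what homogeneity or claims monotonicity alone
says about weight functions.

We fix notation in \S~\ref{sec:preliminaries}.
In \S~\ref{sec:axiom}, we recall strategy-freedom and reduce it to the inequality.
The characterizations are proved in \S~\ref{sec:main-results}
and discussed in \S~\ref{sec:concluding-remarks}.
\ref{sec:gap}, on which no proof depends, describes the gap just mentioned.

\section{Preliminaries}\label{sec:preliminaries}
We work in the framework of \citet{Yamamoto2024}.
Fix a finite set $N$ of \emph{claimants} with $|N| \ge 2$.%
\footnote{The original statements assume $|N| \ge 3$.}
We write $\sum v$ for the sum of the coordinates of $v$,
$v_{-i}$ for $v$ without its $i$th coordinate,
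and $\wedge$ for the minimum.
Fix also a \emph{weight}, that is, a vector $w \in \posreal^N$ with $\sum w = 1$.

A \emph{problem} is a pair $(E, c) \in \nonnegreal \times \nonnegreal^N$,
called \emph{wellformed} when $\sum c \ge E$.
A \emph{rule} $z$ assigns to each problem a vector of awards
with $0 \le z_i(E, c) \le c_i$ for all $i$ and $\sum z(E, c) = E \wedge \sum c$.
Thus all claims are met when $\sum c \le E$,
and a rule need only be specified on wellformed problems.

\begin{defi}
  A rule $z$ is
  \begin{enumerate}
  \item \emph{homogeneous} if $z(aE, ac) = a z(E, c)$
    whenever $(E, c)$ is wellformed and $a > 0$;
  \item \emph{claims monotonic} if $z_i(E, (c'_i, c_{-i})) \ge z_i(E, c)$
    whenever $(E, c)$ is wellformed, $i \in N$, and $c'_i > c_i$.
  \end{enumerate}
\end{defi}

\begin{defi}[\citealp{Harless2017}]
  For each $i \in N$, let $u_i \colon \nonnegreal \to \nonnegreal$
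  vanish at $0$ and nowhere else.
  The \emph{separable directional rule} $P^u$ is given on wellformed problems by
  \[
    P^u_i(E, c) = c_i \wedge \lambda u_i(c_i),
  \]
  where the \emph{multiplier} $\lambda \ge 0$ makes the awards sum to $E$.
\end{defi}

No regularity of $u$ is assumed.
Each award is continuous and non-decreasing in $\lambda$ and runs from $0$ to $c_i$,
so a multiplier exists and the awards do not depend on its choice.
Multiplying all the $u_i$ by one positive constant does not change $P^u$.

It is convenient to measure the claim of $i$ in units of $w_i$. Put
\[
  g_i(t) = u_i(t w_i)/w_i \qquad (t > 0),
\]
so that a claimant $i$ who claims $t w_i$ receives $w_i (t \wedge \lambda g_i(t))$.

\begin{defi}[\citealp{Yamamoto2024}]
  For $\kappa \ge 0$, the rule $\CEA^w_\kappa$ is the separable directional rule
  with $g_i(t) = t^{-\kappa}$ for all $i$,
  that is, with $u_i(c_i) = w_i (c_i/w_i)^{-\kappa}$ for $c_i > 0$.
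\end{defi}

The case $\kappa = 0$, with awards $c_i \wedge \lambda w_i$,
is the \emph{weighted constrained equal awards rule} $\CEA^w$.

Finally, nobody can be paid in full if the resource is smaller than every claim.
All awards then equal $\lambda u_i(c_i)$, so
\begin{equation}\label{eq:small}
  P^u_i(E, c) = \frac{u_i(c_i)}{\sum_{k \in N} u_k(c_k)}\, E
  \qquad \text{if } 0 < E < \min_{k \in N} c_k.
\end{equation}

\section{The axiom}\label{sec:axiom}
Think of the claimants as retailers whose equilibrium orders, absent rationing,
are a multiple $sw$ of the weight.
If the supplier can fill these orders,
the axiom asks that one retailer's inflating her order take nothing from the others.

\begin{defi}[\citealp{Yamamoto2024}]\label{defi:sf}
  A rule $z$ is \emph{strategy-free$^w$} if $z_{-i}(E, c) = s w_{-i}$
  whenever $i \in N$, $0 \le s \le E$,
  and $(E, c)$ is a wellformed problem with $c_{-i} = s w_{-i}$.
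\end{defi}

\begin{lem}\label{lem:key}
  The rule $P^u$ is strategy-free$^w$ if and only if
  \begin{equation}\label{eq:key}
    g_i(t) \le g_j(s) \qquad \text{whenever } i \ne j \text{ and } t > s > 0.
  \end{equation}
\end{lem}
\begin{proof}
  Let $P^u$ be strategy-free$^w$ and $t > s > 0$.
  In the problem $(s, (t w_i, s w_{-i}))$, each $j \ne i$ receives $s w_j$,
  which leaves $s w_i < t w_i$ for $i$.
  Hence $\lambda g_i(t) = s \le \lambda g_j(s)$.
  In particular $\lambda > 0$, and (\ref{eq:key}) follows.

  Conversely, assume (\ref{eq:key}),
  and suppose that in a problem as in Definition~\ref{defi:sf}
  some $j \ne i$ receives less than $s w_j$.
  Then $\sum c > E \ge s > 0$, so $c_i = t w_i$ with $t > s$.
  Now $\lambda g_i(t) \le \lambda g_j(s) < s$, so $i$ receives less than $s w_i$.
  Every $k \ne i$ receives at most $s w_k$.
  The awards therefore sum to less than $s \le E$, a contradiction.
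\end{proof}

\section{Main results}\label{sec:main-results}
We begin with Theorem~4.11 of \citet{Yamamoto2024}.

\begin{thm}\label{thm:family}
  A separable directional rule is strategy-free$^w$ and homogeneous
  if and only if it is $\CEA^w_\kappa$ for some $\kappa \ge 0$.
\end{thm}
\begin{proof}
  The rule $\CEA^w_\kappa$ satisfies (\ref{eq:key}), so it is strategy-free$^w$.
  It is homogeneous because replacing $(c, \lambda)$ by $(ac, a^{1+\kappa}\lambda)$
  multiplies every award by $a$.

  Conversely, let $P^u$ be strategy-free$^w$ and homogeneous.
  For $c \in \posreal^N$ and $a > 0$,
  apply (\ref{eq:small}) to $(E, c)$ and $(aE, ac)$ with $0 < E < \min_k c_k$.
  By homogeneity, the vectors $(u_k(a c_k))_k$ and $(u_k(c_k))_k$ are proportional.
  Thus
  \[
    \frac{g_i(at)}{g_i(t)} = \frac{g_j(as)}{g_j(s)}
    \qquad (i \ne j;\ s, t > 0).
  \]
  As $s$ and $t$ vary independently, this ratio depends on $a$ alone; call it $h(a)$.
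  Then $g_k(t) = g_k(1) h(t)$ for every $k$, and $h(at) = h(a) h(t)$.

  Choose distinct $i$ and $j$ such that $g_i(1)$ is the largest
  and $g_j(1)$ the smallest of the numbers $g_k(1)$.
  With $s = 1$, (\ref{eq:key}) reads
  \begin{equation}\label{eq:squeeze}
    h(t) \le g_j(1)/g_i(1) \le 1 \qquad (t > 1).
  \end{equation}
  Being multiplicative, $h$ is therefore non-increasing,
  and $h(2) = 2^{-\kappa}$ for some $\kappa \ge 0$.
  The equality $h(2^x) = 2^{-\kappa x}$ holds for rational $x = p/q$
  because $h(2^{p/q})^q = h(2)^p$,
  and then for all real $x$ by monotonicity.
  So $h(t) = t^{-\kappa}$.
  Letting $t \downarrow 1$ in (\ref{eq:squeeze}) shows that all the $g_k(1)$ are equal.
  Hence $g_k(t) = t^{-\kappa}$ up to a common factor, and $P^u = \CEA^w_\kappa$.
\end{proof}

The next proof is independent of the preceding one.

\begin{thm}\label{thm:cea}
  A separable directional rule is strategy-free$^w$ and claims monotonic
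  if and only if it is $\CEA^w$.
\end{thm}
\begin{proof}
  The rule $\CEA^w$ satisfies (\ref{eq:key}), so it is strategy-free$^w$.
  It is also claims monotonic.
  Indeed, if raising $c_i$ lowered the award $c_i \wedge \lambda w_i$,
  then $\lambda$ would have fallen, no award would have risen,
  and the total would drop below $E$.

  Conversely, let $P^u$ be strategy-free$^w$ and claims monotonic.
  With the other claims fixed,
  the award in (\ref{eq:small}) is strictly increasing in $u_i(c_i)$.
  So claims monotonicity makes each $g_i$ non-decreasing.
  Together with (\ref{eq:key}), this gives
  \[
    g_i(t) \le g_i(s + t) \le g_j(s) \qquad (i \ne j;\ s, t > 0).
  \]
  Exchanging $(i, t)$ and $(j, s)$ gives $g_i(t) = g_j(s)$.
  Thus all the $g_i$ equal one constant, and $P^u = \CEA^w$.
\end{proof}

Since $\CEA^w$ is homogeneous, Corollary~4.12 of \citet{Yamamoto2024} follows.

\begin{cor}
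  Among separable directional rules,
  strategy-freedom$^w$, homogeneity, and claims monotonicity
  together characterize $\CEA^w$. \qed
\end{cor}

\section{Concluding remarks}\label{sec:concluding-remarks}
For separable directional rules,
both characterizations come from formula~(\ref{eq:small}) and inequality~(\ref{eq:key}).
The one further ingredient, needed only for Theorem~\ref{thm:family},
is that a non-increasing multiplicative function
$h \colon \posreal \to \posreal$ is a power.

Any proof of that theorem must yield this fact, because the theorem contains it.
Given such an $h$, put $g_i = h$ for all $i$.
The rule $P^u$ is strategy-free$^w$ by Lemma~\ref{lem:key}.
It is homogeneous, as one sees by replacing $(c, \lambda)$ with $(ac, a\lambda/h(a))$.
The theorem then gives $P^u = \CEA^w_\kappa$ for some $\kappa \ge 0$,
and comparing two claimants' awards in (\ref{eq:small}) gives
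$h(t) = h(t)/h(1) = t^{-\kappa}$.

\appendix

\section{A strategy-free$^w$ rule with no common weight function}\label{sec:gap}
The proof of Theorem~4.11 in \citet{Yamamoto2024} starts from an inequality,
numbered (7) there,
which in our notation reads $g_i(t)/t \le g_j(s)/s$ for $i \ne j$ and $t > s$.
It then sets $t = s$ and concludes, before using homogeneity,
that all the $g_i$ equal one function $f$.
A parenthetical question in that proof asks
whether this step requires continuity in $E$.
Such continuity does not suffice.

\begin{prop*}
  There is a separable directional rule that is strategy-free$^w$ and continuous in $E$
  but has no representation in which all the $g_i$ coincide.
\end{prop*}
\begin{proof}
  For every $i$, let $g_i(t) = 2$ if $t < 1$ and $g_i(t) = 1$ if $t > 1$.
  Let $g_i(1) = 2$ for one claimant and $g_i(1) = 1$ for the others.
  If $t > s$, then $t > 1$ or $s < 1$, and in either case (\ref{eq:key}) holds.
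  The awards are non-decreasing in $E$ and sum to $E \wedge \sum c$,
  so they are continuous in $E$.
  For $c = w$ and $0 < E < \min_k w_k$,
  formula~(\ref{eq:small}) gives awards that are not proportional to $w$,
  whereas a representation with equal $g_i$ would give $Ew$.
\end{proof}

Inequality~(7) is also too weak to make $f$ non-increasing,
since the proportional rule, with $g_i(t) = t$, satisfies it.
Our proof avoids both difficulties by using the sharper inequality~(\ref{eq:key})
and by applying homogeneity first.
As \S~\ref{sec:main-results} shows,
Yamamoto's Theorem~4.11 and Corollary~4.12 are correct as stated.

\end{document}
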